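# A Half-Derivative Threshold for Fixed Gauges in Simulation-free Latent SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free variational inference for latent stochastic differential equations (SDEs) parameterizes the posterior by its one-time marginals. A rule called a *gauge* then selects one drift that produces them. The standard gauges can leave an unbounded KL gap to the posterior, and existing remedies either compute the gauge from the prior or learn it. We ask whether a fixed gauge could suffice. We consider the gauges that select the velocity of least Sobolev norm of order $s$. The two standard gauges have orders $-1/2$ and $0$. Once non-Gaussian marginals are allowed, this family has a sharp threshold. For $1/2<s\le 1$, the gap is zero for every nonlinear model satisfying mild growth conditions, although the gauge never sees the prior. For $-1/2\le s\le 1/2$, the gap to a regular posterior is positive unless that posterior already satisfies the gauge equation. On the Ornstein–Uhlenbeck spiral, both standard gauges lose $2\pi$ nats per revolution to leading order, however rich the marginals. This is sharp and is eight times the known lower bound for Gaussian marginals.

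## 1 Introduction

Latent SDEs describe a time series as noisy observations of a hidden diffusion. They are usually fitted by variational inference (VI), which approximates the posterior by a second diffusion [5, 6]. Simulation-free VI avoids integrating that diffusion: it prescribes the one-time marginals and derives a drift from them [3, 4].

Many drifts share the same marginals, so the derivation involves a choice of gauge. Smith, Trippe and Linderman [1] showed that the choices made in [3, 4] can be arbitrarily costly, even for a linear prior. Their method, Helmholtz-SDE, corrects the drift using the prior. Bartosh and Naesseth [2] learn the correction instead. In both methods, the marginals no longer determine the drift.

A fixed gauge certainly gives a proper subset of all diffusions. But a proper subset may be dense, and the approximation gap is an infimum. This raises a question: *can one rule, which sees only the marginals, have zero gap for every model?*

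We show that it can, and that the answer depends on how strongly the rule prefers smooth velocities. Minimizing the mean squared Jacobian of the velocity closes the gap. Minimizing its kinetic energy does not. The transition between these two behaviors occurs at exactly half a derivative.

## 2 Problem Statement

**Model.** The latent state lies in $\mathbb R^K$, $K\ge2$, and has prior
$$
\mathbb P:\quad dx(t)=f_p(x(t))\,dt+dB(t),\qquad x(0)\sim p_0,\qquad 0\le t\le T,
$$
where $B$ is a standard Brownian motion. Any constant nondegenerate diffusion coefficient takes this form after a linear change of coordinates. There are $N\ge0$ conditionally independent observations, with likelihoods $\ell_n(x)=p(y(t_n)\mid x(t_n)=x)$. We write $p(y)$ for the evidence and $\mathbb Q^\star$ for the posterior path law. The *conjugate setting* has a linear prior, a Gaussian initial law and linear-Gaussian observations. Appendix A.1 gives the technical assumptions.

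**Approximation gap.** The gap of a variational family is the infimum of $\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)$ over its members. We seek a family with at most one member for each collection of marginals whose gap vanishes for all priors, likelihoods and data.

## 3 Background

### 3.1 Variational inference in terms of velocities

Let $\mathcal Q$ be the class of finite-energy diffusions
$$
\mathbb Q:\quad dx(t)=\big[v_t+\tfrac12\nabla\log q_t\big](x(t))\,dt+dB(t), \tag{1}
$$
where $q_t$ is the density of $x(t)$. We call $v_t$ the *velocity*. In these terms, the Fokker–Planck equation is
$$
\partial_tq_t+\nabla\cdot(q_tv_t)=0. \tag{2}
$$
Write $\langle\cdot,\cdot\rangle_q$ and $\|\cdot\|_q$ for the inner product and norm of $L^2(q)$. The negative evidence lower bound (ELBO) is
$$
\mathcal L=\mathrm{KL}(q_0\|p_0)-\sum_n\mathbb E_{q_{t_n}}\log\ell_n+\frac12\int_0^T\big\|v_t+\tfrac12\nabla\log q_t-f_p\big\|_{q_t}^2dt. \tag{3}
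$$
It equals $\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)-\log p(y)$.

### 3.2 Gauges

Equation (2) determines $v_t$ only up to an element of $V_{q_t}$ [1, Proposition 1], where
$$
V_q=\{w\in L^2(q;\mathbb R^K):\nabla\cdot(qw)=0\}.
$$
A *fixed gauge* selects the velocity using the marginals alone.

For Gaussian marginals $\mathcal N(m,S)$, both standard gauges take $v=\dot m+M(x-m)$ with $\dot S=MS+SM^\top$. The *symmetric gauge* [3] makes $M$ symmetric. The *square root gauge* [4] takes $M=(\frac{d}{dt}S^{1/2})S^{-1/2}$.

## 4 Sobolev gauges: a sharp threshold

We first place the standard gauges in a family that is also defined for non-Gaussian marginals (Section 4.1). We then show that its members above order $1/2$ close the gap (Section 4.2) and that the others do not (Section 4.3).

### 4.1 A one-parameter family of gauges

For a smooth positive density $q$, let
$$
L_q=-\Delta-\nabla\log q\cdot\nabla
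$$
be the Langevin operator, applied to vector fields componentwise. It is nonnegative and self-adjoint on $L^2(q)$. Define its real powers by spectral calculus, setting every power to zero on constants. For $-1/2\le s\le1$, put
$$
\langle v,w\rangle_{s,q}=\langle L_q^{s/2}v,L_q^{s/2}w\rangle_q,\qquad \|v\|_{s,q}=\|L_q^{s/2}v\|_q\in[0,\infty].
$$
A field $v\in L^2(q)$ is *in the $s$-gauge* if $\|v\|_{s,q}<\infty$ and
$$
\|v\|_{s,q}\le\|v+w\|_{s,q}\qquad\text{for all }w\in V_q.
$$
Thus $s=0$ minimizes the kinetic energy, and $s=1$ minimizes $\mathbb E_q\|Dv\|_F^2$. The minimizer is unique, because $V_q$ contains no nonzero constant. It depends only on $q_t$ and $\partial_tq_t$, and it is linear in the latter.

Let $\mathcal Q_s$ consist of the laws in $\mathcal Q$ whose velocity is in the $s$-gauge for almost every $t$. Its gap is
$$
d_s=\inf_{\mathbb Q\in\mathcal Q_s}\mathrm{KL}(\mathbb Q\|\mathbb Q^\star).
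$$

**Proposition 1 (Gaussian marginals).** For $q=\mathcal N(m,S)$, the field $c+M(x-m)$ is in the $s$-gauge iff $MS^{-s}$ is symmetric. In particular, $s=0$ gives the symmetric gauge and $s=-1/2$ gives the square root gauge.

*Proof.* On linear functions, $L_q$ acts as $S^{-1}$. See Appendix A.3. ∎

### 4.2 Above half a derivative

**Theorem 1 (A fixed gauge with zero gap).** Let $1/2<s\le1$. Then $d_s=0$ for every model satisfying Assumption (A1). It suffices to use marginals that are smooth in $(x,t)$ and proportional to the standard Gaussian density outside a ball.

*Proof.* We add small travelling ripples to a smooth approximation of the posterior marginals. See Appendix B. ∎

The exponent comes from the following scaling, which the proof makes rigorous. Suppose a ripple in $\log q$ has wavenumber $k$ and slope $\delta$, and is moved by a velocity oscillation of amplitude $a$. Its KL cost is of order $\delta^2+a^2$. In the gauge's optimality condition, the two oscillations interact to produce a non-oscillating term of order $\delta a\,k^{2s-1}$. For $s>1/2$, this term can be prescribed freely while the cost tends to zero. The marginals can therefore carry the missing information about the drift.

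Theorem 1 also applies to learning. For each value of the model parameters, the infimum of (3) over $\mathcal Q_s$ is $-\log p(y)$. Optimizing the resulting objective is exactly maximum likelihood.

### 4.3 At and below half a derivative

For $|s|\le1/2$, a field in the $s$-gauge satisfies the *gauge equation*
$$
\big\langle v,\;L_q^s(\Omega\nabla\phi/q)\big\rangle_q=0\qquad\text{for all }\phi\in C_c^\infty\text{ and all skew-symmetric matrices }\Omega. \tag{4}
$$
This is the weak form of the statement that $L_q^sv$ is a gradient. We show that it survives KL limits, with no uniform regularity assumed of the approximating marginals.

**Theorem 2 (Richer marginals do not close the gap).** Let $|s|\le1/2$, and suppose Assumption (A2) holds. If $d_s=0$, then the posterior marginal $q_t^\star$ and velocity $v_t^\star$ satisfy (4) for almost every $t$.

*Proof.* The obstacle is that the approximating densities may nearly vanish on small sets, where the test fields in (4) blow up. We build replacement test fields from circles that avoid those sets. See Appendix C. ∎

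**Corollary 1 (Threshold).** Let $-1/2\le s\le1$. The $s$-gauge has zero gap for every model satisfying (A1) iff $s>1/2$. In the conjugate setting with $s\le1/2$, the gap is zero iff $\mathbb Q^\star\in\mathcal Q_s$.

*Proof.* In the conjugate setting, $q_t^\star=\mathcal N(m_t,S_t)$ and $v_t^\star=\dot m_t+M_t(x-m_t)$. Equation (4) says that $M_tS_t^{-s}$ is symmetric, so Theorem 2 and Proposition 1 give the second claim. A stationary prior with drift $(-I+\Omega)x$ and no observations has $S_t=I/2$ and $M_t=\Omega$. It violates the condition for every skew-symmetric $\Omega\neq0$. Theorem 1 completes the first claim. ∎

## 5 Related Work

**Simulation-free VI.** The closest works are [1, 2]. Both prove zero gap in the conjugate setting by giving up the fixed gauge, and both use Gaussian marginals. Theorem 1 keeps the gauge fixed and covers nonlinear models. SDE Matching [4] also allows a drift derived from a general flow map. That drift depends on the map as well as on its marginals, so it is not a fixed gauge in our sense.

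**Selecting a velocity.** The minimum kinetic energy velocity is standard in optimal transport [7] and underlies Action Matching [8]. Jacobian penalties appear in optical flow [9] and neural ODEs [10]. Berman et al. [11] use several gauge penalties to learn non-gradient population dynamics. Our question concerns the closure of the set of path laws that such a rule produces.

**Techniques.** That small travelling waves can drive a mean flow goes back to Taylor [12]. Prescribing a mean through products of fast oscillations is also the basic step of convex integration [13]. Our test fields combine the representation of divergence-free fields by curves [14] with the half-derivative gain familiar from velocity averaging [15].

## 6 The Ornstein–Uhlenbeck spiral

We now compute the gap in the benchmark of [1]. Here $K=2$, $\alpha>0$, and
$$
f_p(x)=(-\alpha I+\omega J)x,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad p_0=\mathcal N\big(0,\tfrac1{2\alpha}I\big).
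$$
The observations have law $\mathcal N(Cx+d,\sigma^2CC^\top)$ with $C$ invertible. The posterior covariance is $a_tI$, where $a_t$ does not depend on $\omega$. Define
$$
E(\omega)=\int_0^T\Big(\sqrt{\omega^2+\tfrac1{4a_t^2}}-\tfrac1{2a_t}\Big)dt=|\omega|T-O(1).
$$

**Theorem 3 (Sharp gap on the spiral).**

1. For $-1/2\le s\le0$, we have $d_s\ge E(\omega)$. Also, $d_s\le|\omega|T+\log|\omega|+O(1)$ as $|\omega|\to\infty$.
2. For the same $s$, with no observations and $\varrho=\sqrt{\alpha^2+\omega^2}$,
$$
(\varrho-\alpha)T\le d_s\le(\varrho-\alpha)T+\log(\varrho/\alpha).
$$
3. For every $s\in[-1/2,1]$, each $\mathbb Q\in\mathcal Q_s$ with Gaussian marginals has $\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)\ge E(\omega/2)$.

*Proof.* We test the gauge against $J\nabla\log q$ and apply Jensen's inequality to a spectral measure of $L_q$. See Appendix D. ∎

**Comparison with known results.** The bound in [1, Appendix C.1] is $\omega T/8-O(1)$ and assumes Gaussian marginals. Part 1 gives the sharp leading constant and removes that assumption. For $\alpha=0.2$, $\omega=2\pi$ and $T=3$, the lower bound in part 2 is $18.26$ nats, and the law giving the upper bound has variance $1/(2\varrho)=0.0795$. The fixed-gauge fit in [2] reports about $18$ nats and variance $0.080$.

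**Role of the marginals.** By part 3, Theorem 1 fails if the marginals are required to be Gaussian. Closing the gap within this family takes both a high enough order and non-Gaussian marginals.

## 7 Discussion

Choosing one drift for each collection of marginals need not cause an approximation gap. Gauges of order above $1/2$ respond to features of the marginals that cost almost nothing in KL, and this lets them approach the posterior. Gauges of order at most $1/2$ keep their constraint in the limit.

Two limitations remain. First, Theorem 1 concerns expressivity and does not give an efficient algorithm. Its marginals oscillate rapidly, and evaluating the gauge requires solving a linear problem at each sampled time, a weighted Stokes system when $s=1$. Second, for $0<s\le1/2$ and general marginals, we prove that the gap is positive but do not determine its size.

# Appendix

- Appendix A: Assumptions and background
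- Appendix B: Zero gap above half a derivative
- Appendix C: Persistence of the gauge equation
- Appendix D: The Ornstein–Uhlenbeck spiral

**Notation.** The standard Gaussian density is $\gamma$. For smooth positive $q$, the operator $L_q$ has $C_c^\infty$ as a core [16, Section 3.2]. Its form is $\|\nabla g\|_q^2$, with domain $H^1(q)$, and its kernel consists of the constants. Every $w\in V_q$ is therefore orthogonal to $\nabla g$ for all $g\in H^1(q)$. Our marginals have finite second moments, so taking $g=x_i$ shows that $w$ has mean zero.

## A Assumptions and background

### A.1 Technical assumptions

The class $\mathcal Q$ consists of the laws of weak solutions of (1) such that:

- $q_t$ is smooth and positive for almost every $t$;
- $q_0$ has finite entropy and finite second moment;
- $\int_0^T(\|v_t\|_{q_t}^2+\|\nabla\log q_t\|_{q_t}^2)\,dt<\infty$.

Weak solutions suffice because the ELBO depends only on the path law.

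**Assumption (A1).** The drift $f_p$ is locally Lipschitz and the prior does not explode. The functions $p_0$ and $\ell_n$ are continuous and positive, and each $\ell_n$ is bounded. The functions $|f_p|$, $|\log p_0|$ and $|\log\ell_n|$ are at most $Ce^{C|x|}$ for some $C$.

**Assumption (A2).** The posterior belongs to $\mathcal Q$. For almost every $t$, there is $c>0$ such that $\mathbb E_{q_t^\star}\exp(c|v_t^\star|^2)<\infty$.

Both hold in the nondegenerate conjugate setting. The moment condition in (A2) holds whenever $q_t^\star$ has Gaussian tails and $v_t^\star$ has linear growth.

### A.2 Path-space KL divergence

We use three standard results.

**(F1) Existence and uniqueness.** Suppose a weakly continuous family of densities $q_t$ solves the Fokker–Planck equation for a drift $f$, with $\int_0^T\|f_t\|_{q_t}^2dt<\infty$. Then the SDE with drift $f$ has a weak solution with these marginals [17, Theorem 2.5]. The law of this solution is unique [18, Proposition 5.3.10].

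**(F2) Girsanov's theorem.** Suppose $dx=\beta'dt+dB$ under $\mathbb Q'$, and $\mathrm{KL}(\mathbb Q\|\mathbb Q')<\infty$. Then under $\mathbb Q$ the same equation holds with an adapted drift $\beta$, and [19]
$$
\mathrm{KL}(\mathbb Q\|\mathbb Q')\ge\mathrm{KL}(q_0\|q_0')+\frac12\mathbb E_{\mathbb Q}\int_0^T|\beta_t-\beta_t'|^2dt.
$$
For $\mathbb Q\in\mathcal Q$, the two sides are equal, possibly both infinite, whenever $\mathbb Q'$ is a nonexplosive diffusion with locally bounded drift [20, Chapter 7]. This gives the identity following (3).

**(F3) Time reversal.** For $\mathbb Q\in\mathcal Q$, the process $x(T-t)$ solves an SDE with identity diffusion coefficient and drift $-v_{T-t}+\frac12\nabla\log q_{T-t}$ [21, 22].

The following consequence is also standard.

**Lemma 1.** If $\mathbb Q,\mathbb Q^\star\in\mathcal Q$, then
$$
\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)\ge\int_0^T\Big(\tfrac12\|v_t-v_t^\star\|_{q_t}^2+\tfrac18\|\nabla\log(q_t/q_t^\star)\|_{q_t}^2\Big)dt.
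$$

*Proof.* KL is invariant under time reversal. By (F3), the forward and backward drift differences are $\pm(v-v^\star)+\frac12\nabla\log(q/q^\star)$. Apply (F2) in both directions and average. ∎

### A.3 The gauge equation

A field $v$ with $\|v\|_{s,q}<\infty$ is in the $s$-gauge iff
$$
\langle v,w\rangle_{s,q}=0\qquad\text{for all }w\in V_q\text{ with }\|w\|_{s,q}<\infty. \tag{5}
$$

**Lemma 2.** Let $|s|\le1/2$, and let $w\in V_q$ be Lipschitz with compact support. Then
$$
\|L_q^sw\|_q^2\le\|Dw\|_q^2+\big\||x|\,w\big\|_q^2.
$$
If $v$ is in the $s$-gauge, then $\langle v,L_q^sw\rangle_q=0$. In particular, (4) holds.

*Proof.* For $g\in H^1(q)$, the identity $\langle w,\nabla(x_ig)\rangle_q=0$ gives
$$
|\langle w_i,g\rangle_q|=|\langle x_iw,\nabla g\rangle_q|\le\|x_iw\|_q\,\|L_q^{1/2}g\|_q.
$$
Hence $\|L_q^{-1/2}w_i\|_q\le\|x_iw\|_q$. The bound follows from $\lambda^{2s}\le\lambda+\lambda^{-1}$. Thus $w$ lies in the domain of $L_q^s$, and (5) gives $\langle v,L_q^sw\rangle_q=\langle v,w\rangle_{s,q}=0$. ∎

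*Proof of Proposition 1.* Since $L_q(x-m)=S^{-1}(x-m)$, we have $L_q^sv=MS^{-s}(x-m)$. If $MS^{-s}$ is symmetric, this is the gradient of a quadratic, so (5) holds. Conversely, (5) with $w=\Omega\nabla\phi/q$ shows that this field has zero curl, so $MS^{-s}$ is symmetric.

For $s=0$, the condition is that $M$ is symmetric. For $s=-1/2$, the symmetric matrix $X=MS^{1/2}$ solves $\dot S=XS^{1/2}+S^{1/2}X$. The unique solution is $X=\frac{d}{dt}S^{1/2}$. ∎

## B Zero gap above half a derivative

### B.1 Reduction to smooth targets

Call a solution $(\bar q,\bar v)$ of (2) *tame* if it is smooth on $\mathbb R^K\times[0,T]$, each $\bar q_t$ is a positive probability density, and outside a fixed ball we have $\bar v=0$ and $\bar q=c\gamma$ for a constant $c>0$.

**Lemma 3.** Under (A1), for every $\varepsilon>0$ there is a tame pair with $\mathcal L\le-\log p(y)+\varepsilon$.

*Proof.* In terms of the current $\Gamma=qv$, the last term of (3) is
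$$
\frac12\iint\frac{|\Gamma+\frac12\nabla q-qf_p|^2}{q}\,dx\,dt,
$$
with $0/0=0$. Thus $\mathcal L$ is convex in $(q,\Gamma)$. We approximate in four steps.

**Step (i): Confine the paths.** Let $A=\{\sup_t|x(t)|\le r\}$ and $\mathbb Q^r=\mathbb Q^\star(\cdot\mid A)$. Then
$$
\mathrm{KL}(\mathbb Q^r\|\mathbb P)-\sum_n\mathbb E_{\mathbb Q^r}\log\ell_n(x(t_n))=-\log p(y)-\log\mathbb Q^\star(A). \tag{6}
$$
The last term tends to zero as $r\to\infty$. Let $\beta$ be the drift of $\mathbb Q^r$ given by (F2). It is square integrable, because $f_p$ is bounded on the ball.

**Step (ii): Smooth in space.** Add $hZ$ to the whole path, where $Z$ is independent with a smooth compactly supported density. Let $\kappa_h$ be the density of $hZ$, and set
$$
q_t(z)=\mathbb E\,\kappa_h(z-x(t)),\qquad \Gamma_t(z)=\mathbb E[\beta_t\kappa_h(z-x(t))]-\tfrac12\nabla q_t(z).
$$
Itô's formula gives $\partial_tq+\nabla\cdot\Gamma=0$. By conditional Jensen, the path term is at most $\frac12\mathbb E\int|\beta_t-f_p(x(t)+hZ)|^2dt$. Convolution does not increase $\int q_0\log q_0$, and $f_p$, $\log p_0$ and $\log\ell_n$ are uniformly continuous on balls. By (F2), $\limsup_{h\to0}\mathcal L$ is therefore at most (6).

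**Step (iii): Make the density positive.** Replace $(q,\Gamma)$ by $(1-c)(q,\Gamma)+c(\gamma,0)$. The pair $(\gamma,0)$ has finite cost by (A1). Convexity bounds the increase in $\mathcal L$ by $O(c)$.

**Step (iv): Smooth in time.** Extend $q$ constantly and $\Gamma$ by zero outside $[0,T]$, and mollify in $t$. The continuity equation is preserved, and the resulting pair is tame. As the mollifier shrinks, $q$ and $\nabla q$ converge uniformly and $\Gamma$ converges in $L^2(dx\,dt)$. Nothing changes outside a fixed ball, and $q$ is bounded below on that ball. Hence $\mathcal L$ converges. ∎

### B.2 Dependence of the norm on the density

**Lemma 4.** Let $0<s\le1$ and $\theta^{-1}\le q/\bar q\le\theta$. Then
$$
\theta^{-1}\|w\|_{s,\bar q}^2\le\|w\|_{s,q}^2\le\theta\|w\|_{s,\bar q}^2,\qquad
|\langle v,w\rangle_{s,q}-\langle v,w\rangle_{s,\bar q}|\le(\theta-1)\|v\|_{s,\bar q}\|w\|_{s,\bar q}.
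$$

*Proof.* The first claim is immediate for $s=1$. For $s<1$, the spectral theorem gives
$$
\|w\|_{s,q}^2=\frac{\sin\pi s}{\pi}\int_0^\infty\tau^{s-2}\inf_{g\in H^1(q)}\big\{\tau\|w-g\|_q^2+\|Dg\|_q^2\big\}\,d\tau,
$$
since the infimum equals $\langle w,\tau L_q(\tau+L_q)^{-1}w\rangle_q$. This expression is monotone and homogeneous in $q$, which proves the first claim. The second follows by polarization. ∎

### B.3 Proof of Theorem 1

By Lemma 3, it suffices to approximate the cost of a fixed tame pair $(\bar q,\bar v)$ within $\mathcal Q_s$. The proof has five steps:

1. Choose the mean term that the ripples must produce.
2. Construct rippled marginals and a compatible velocity $u$.
3. Compute the interaction of the ripples.
4. Show that $u$ nearly satisfies (5).
5. Project $u$ onto the gauge and compare costs.

Constants $C$ depend only on $s$ and the tame pair. Constants $C_F$ may also depend on the functions $F,\chi$ chosen below. Constants in $O(\cdot)$ may also depend on $\delta$. All bounds are uniform in $(x,t)$ and hold for large $k$.

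**Step (i).** Let $G_t=L_{\bar q_t}^s\bar v_t$. Then $\|G_t\|_{\bar q_t}\le\|\bar v_t\|_{\bar q_t}+\|L_{\bar q_t}\bar v_t\|_{\bar q_t}\le C$. By Lemma 4, $\langle G_t,g\rangle_{\bar q_t}$ is continuous in $t$ for each test field $g$, so $G$ has a jointly measurable version.

Given $\varepsilon>0$, choose $F\in C_c^\infty(\mathbb R^K\times(0,T);\mathbb R^K)$ with
$$
\int_0^T\|G_t-F_t\|_{\bar q_t}^2dt\le\varepsilon^2.
$$
Choose $\chi\in C_c^\infty(\mathbb R^K)$ equal to one on the support of every $F_t$.

**Step (ii).** Fix $\delta>0$ and set $\nu=2\delta^{-2}k^{3-2s}$. With $F_j$ the $j$th component of $F$, define
$$
\begin{aligned}
\varphi&=\sum_{j=1}^K\big[\chi\cos(kx_j)\cos\nu t+F_j\sin(kx_j)\sin\nu t\big],\\
\vartheta_j&=F_j\sin(kx_j)\cos\nu t-\chi\cos(kx_j)\sin\nu t,\qquad \Phi=\frac2\delta\sum_{j=1}^K\vartheta_j.
\end{aligned}
$$
Put $\xi=\delta k^{-3}\nabla\varphi$, and let
$$
q=\bar q-\nabla\cdot(\bar q\xi),\qquad qu=\bar q\bar v+\partial_t(\bar q\xi).
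$$
Then $q_t$ has mass one and $(q,u)$ solves (2). The ratio $\rho=q/\bar q=1+\delta k^{-3}L_{\bar q}\varphi$ satisfies
$$
\rho=1+O(k^{-1}),\qquad \partial_j\log\rho=\delta\big[F_j\cos(kx_j)\sin\nu t-\chi\sin(kx_j)\cos\nu t\big]+O(k^{-1}). \tag{7}
$$
In particular, $C^{-1}\gamma\le q_t\le C\gamma$. The Gaussian Poincaré inequality then gives a uniform spectral gap for $L_q$. Consequently,
$$
\|w\|_q\le C\|w\|_{s,q}\qquad\text{for }w\in V_q. \tag{8}
$$

Our choice of $\nu$ gives $\partial_t\xi=k^{-2s}\nabla\Phi+\xi'$, where $\xi'$ collects the terms containing $\partial_tF$. Therefore
$$
u=\bar v+k^{-2s}\nabla\Phi+e,\qquad e=(\rho^{-1}-1)(\bar v+k^{-2s}\nabla\Phi)+\rho^{-1}(\xi'+\xi\,\partial_t\log\bar q). \tag{9}
$$
The fields $\xi$ and $\xi'$ are $O(k^{-2})$, with Jacobians $O(k^{-1})$. The field $k^{-2s}\nabla\Phi$ is $O(k^{1-2s})$, with Jacobian $O(k^{2-2s})$. By (7), $|e|=O(k^{-1})$ and $|De|\le C_F\delta+O(k^{1-2s})$. Since $s>1/2$,
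$$
\sup|u-\bar v|=o(1),\qquad \|e\|_{s,q}\le\|e\|_q+\|De\|_q\le C_F\delta+o(1). \tag{10}
$$

**Step (iii).** Consider the residual
$$
R=(1-k^{-2}L_q)\nabla\Phi=(1+k^{-2}\Delta)\nabla\Phi+k^{-2}\nabla^2\Phi\,\nabla\log\bar q+k^{-2}\nabla^2\Phi\,\nabla\log\rho.
$$
The operator $1+k^{-2}\Delta$ annihilates $e^{\pm ikx_j}$. The first two terms are thus finite sums of fields $b\,e^{\pm ikx_j}$, whose amplitudes $b$ have spatial $C^1$ norm $O(1)$.

For the third term, use (7), $\chi F=F$, and $k^{-2}\nabla^2\Phi=-\frac2\delta\operatorname{diag}(\vartheta_j)+O(k^{-1})$. Its $j$th component is
$$
F_j-F_j\cos(2kx_j)\cos2\nu t-\tfrac12(F_j^2+\chi^2)\sin(2kx_j)\sin2\nu t+O(k^{-1}).
$$
So $R=O(1)$, and $R-F$ is a sum of spatial oscillations plus an $O(k^{-1})$ remainder. All terms are supported in a fixed ball, where $\nabla\log q=O(1)$. One integration by parts gives
$$
|\langle R-F,g\rangle_q|\le O(k^{-1})(\|g\|_q+\|Dg\|_q),\qquad g\in H^1(q). \tag{11}
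$$

**Step (iv).** Fix $w\in V_q$ with $\|w\|_{s,q}=1$. Write $w=w_-+w_+$, where $w_-$ is the spectral projection of $w$ onto $L_q\le k^2$. Then
$$
\|w_-\|_q\le C,\qquad\|Dw_-\|_q\le k^{1-s},\qquad\|w_+\|_q\le k^{-s}.
$$
Apply (11) to $w_-$ and Cauchy–Schwarz to $w_+$. This gives $\langle R-F,w\rangle_q=O(k^{-s})$.

Let $\mu(z)=(1-z^s)/(1-z)$, extended continuously at $z=1$. For $z\ge0$,
$$
0\le1-\mu(z)\le\min(1,z^s)\le z^{s/2}.
$$
Hence $\|w-\mu(L_q/k^2)w\|_q\le k^{-s}$. Since $\langle\nabla\Phi,w\rangle_q=0$,
$$
\begin{aligned}
\langle k^{-2s}\nabla\Phi,w\rangle_{s,q}
&=-\big\langle(1-(L_q/k^2)^s)\nabla\Phi,w\big\rangle_q\\
&=-\big\langle R,\mu(L_q/k^2)w\big\rangle_q=-\langle F,w\rangle_q+O(k^{-s}).
\end{aligned}
$$
Lemma 4, (7) and (8) also give
$$
\langle\bar v,w\rangle_{s,q}=\langle G,w\rangle_{\bar q}+O(k^{-1}),\qquad \langle F,w\rangle_q=\langle F,w\rangle_{\bar q}+O(k^{-1}).
$$
Combining these estimates with (8)–(10), we obtain
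$$
|\langle u_t,w\rangle_{s,q_t}|\le C\|G_t-F_t\|_{\bar q_t}+C_F\delta+o(1). \tag{12}
$$

**Step (v).** By (8), the fields of finite norm in $V_{q_t}$ form a Hilbert space under $\langle\cdot,\cdot\rangle_{s,q_t}$. Let $w_t$ represent the functional $\langle u_t,\cdot\rangle_{s,q_t}$ on this space, and put $v_t=u_t-w_t$. Then $(q,v)$ solves (2), and $v_t$ satisfies (5). The norm $\|w_t\|_{s,q_t}$ is bounded by the right side of (12).

To check measurability, note that $V_{q_t}=(\gamma/q_t)V_\gamma$. Multiplication by $\gamma/q_t$ is invertible and norm-continuous in $t$ on both $L^2(\gamma)$ and $H^1(\gamma)$. By interpolation, the same holds on the domain of $L_\gamma^{s/2}$. With Lemma 4, this turns the equation for $w_t$ into a coercive problem with continuous data on a fixed Hilbert space. So $t\mapsto v_t$ is continuous in $L^2(\gamma)$.

By (F1), the pair $(q,v)$ defines a law in $\mathcal Q_s$. By (7), (8), (10) and (12),
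$$
\Big(\int_0^T\big\|v_t-\bar v_t+\tfrac12\nabla\log\rho_t\big\|_{q_t}^2dt\Big)^{1/2}\le C\varepsilon+C_F\delta+o(1).
$$
The field on the left is the difference between the drift of this law and that of the tame pair. Also, $q/\bar q\to1$ uniformly. Let $k\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. Every term of (3) converges to its value at $(\bar q,\bar v)$. ∎

## C Persistence of the gauge equation

### C.1 Divergence-free fields that avoid a small set

Norms in this subsection are taken with respect to Lebesgue measure. Fix $\phi\in C_c^\infty$, a skew-symmetric matrix $\Omega$ and a radius $r>0$. Let $(a,b)$ be a uniformly random orthonormal pair, and let $z_\theta=r(a\cos\theta+b\sin\theta)$. Define
$$
\mathcal Tg(x)=\int_0^{2\pi}g(x-z_\theta)\,\partial_\theta z_\theta\,d\theta,\qquad \mathcal Mg(x)=\max_\theta|g(x+z_\theta)|.
$$
The field $\mathcal Tg$ is a superposition of flows around circles, with centers weighted by $g$. It is divergence-free, since its divergence is the integral of a derivative around a closed curve. Set
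$$
W^r=\frac{K(K-1)}{2\pi r^2}\,\mathbb E\big[(a^\top\Omega b)\,\mathcal T\phi\big]. \tag{13}
$$
Taylor expansion gives $\mathcal T\phi=\pi r^2(ab^\top-ba^\top)\nabla\phi+O(r^3)$ in $C^1$. Rotational invariance gives
$$
\mathbb E[(a^\top\Omega b)(ab^\top-ba^\top)]=\frac{2\Omega}{K(K-1)}.
$$
Thus $W^r\to\Omega\nabla\phi$ in $C^1$ as $r\to0$, with supports in a fixed ball.

**Lemma 5.** Fix $r>0$ and a ball $U$ containing the closed $r$-neighborhood of $\operatorname{supp}\phi$. Let $u_k\in C_c^\infty(\mathbb R^K;[0,1])$ tend to zero in $H^1$. Then there are Lipschitz divergence-free fields $W_k$, supported in $U$, such that
$$
\sup_k\|W_k\|_\infty<\infty,\qquad W_k=0\ \text{ on }\{u_k=1\},\qquad W_k\to W^r\ \text{ in }H^1.
$$

*Proof.* Define $W_k$ by replacing $\phi$ with $\phi\,(1-\mathcal Mu_k)$ in (13). If $u_k(x)=1$, then $\mathcal Mu_k(x-z_\theta)=1$ for every $\theta$, so $W_k(x)=0$. All the other properties except convergence are immediate.

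For convergence, we show that $\mathcal M$ loses half a derivative and that averaging $\mathcal T$ regains it. Constants may depend on $K,r,\phi,\Omega$, but not on $(a,b)$.

**Step (i).** For smooth $g$, the fundamental theorem of calculus on the circle gives
$$
\mathcal Mg(x)^2\le\int_0^{2\pi}\Big(\tfrac1{2\pi}|g|^2+2r|g||\nabla g|\Big)(x+z_\theta)\,d\theta.
$$
Integrating in $x$ yields
$$
\|\mathcal Mg\|_2^2\le C\|g\|_2\|g\|_{H^1}. \tag{14}
$$
For $u\in C_c^\infty$, take a Littlewood–Paley decomposition $u=\sum_{j\ge0}u^{(j)}$. Put $c_j=2^j\|u^{(j)}\|_2$, so that $\sum_jc_j^2\le C\|u\|_{H^1}^2$. The differences $\Delta_hg=g(\cdot+h)-g$ satisfy
$$
2^j\|\Delta_hu^{(j)}\|_2+\|\Delta_hu^{(j)}\|_{H^1}\le C\min(1,2^j|h|)\,c_j.
$$
Since $\mathcal M$ is sublinear and commutes with translations, $|\Delta_h\mathcal Mu|\le\sum_j\mathcal M\Delta_hu^{(j)}$. For $i\in\mathbb Z$ and $2^{-i}\le|h|<2^{1-i}$, (14) therefore gives
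$$
2^{i/2}\|\Delta_h\mathcal Mu\|_2\le C\sum_j2^{-|i-j|/2}c_j.
$$
By Young's inequality for sequences,
$$
\int\|\Delta_h\mathcal Mu\|_2^2\,|h|^{-K-1}dh\le C\sum_jc_j^2.
$$
The left side is a constant times the squared $H^{1/2}$ seminorm. Multiplication by $\phi$ is bounded on $H^{1/2}$, so with (14) we conclude that
$$
\|\phi\,\mathcal Mu\|_{H^{1/2}}\le C\|u\|_{H^1}. \tag{15}
$$

**Step (ii).** The operator $\mathcal T$ is a Fourier multiplier. Its symbol $\tau$ satisfies
$$
|\tau(\zeta)|=2\pi r\,|J_1(r|\Pi\zeta|)|\le C\min(1,|\Pi\zeta|^{-1/2}),
$$
where $J_1$ is the Bessel function and $\Pi$ projects onto the span of $a,b$.

For $K>2$, the ratio $|\Pi\zeta|^2/|\zeta|^2$ has the $\mathrm{Beta}(1,\frac{K-2}2)$ law. For $K=2$ it equals one. In both cases $\mathbb E|\Pi\zeta|^{-1}=C|\zeta|^{-1}$ with $C$ finite. Thus $\mathbb E|\tau(\zeta)|^2\le C(1+|\zeta|)^{-1}$.

For any $g$ that depends on $(a,b)$, Cauchy–Schwarz gives $|\mathbb E\,\tau\hat g|^2\le\mathbb E|\tau|^2\,\mathbb E|\hat g|^2$. Hence
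$$
\|\mathbb E\,\mathcal Tg\|_{H^1}^2\le C\,\mathbb E\|g\|_{H^{1/2}}^2.
$$
Take $g=(a^\top\Omega b)\,\phi\,\mathcal Mu_k$ and use (15). This gives $\|W_k-W^r\|_{H^1}\le C\|u_k\|_{H^1}\to0$. ∎

### C.2 Proof of Theorem 2

We reduce to a single time, construct test fields, identify their limit, and pass to the limit in the gauge condition.

**Step (i).** Choose $\mathbb Q_k\in\mathcal Q_s$ with $\sum_k\mathrm{KL}(\mathbb Q_k\|\mathbb Q^\star)<\infty$. Write $q_k,v_k$ for their marginals and velocities at time $t$, and $q,v$ for those of the posterior. By Lemma 1 and data processing, for almost every $t$,
$$
\mathrm{KL}(q_k\|q)\to0,\qquad\|\nabla\log(q_k/q)\|_{q_k}\to0,\qquad\|v_k-v\|_{q_k}\to0.
$$
Fix such a time at which the densities are smooth and positive, every $v_k$ is in the gauge, and the moment condition in (A2) holds. Let $\psi_k=\sqrt{q_k/q}$. The first two limits imply $\psi_k\to1$ in $H^1(q)$.

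We claim that
$$
\psi_kv_k\to v\quad\text{in }L^2(q). \tag{16}
$$
By the third limit, it suffices to show $\psi_kv\to v$. This is immediate on $\{|v|\le n\}$. On the complement, the entropy inequality gives
$$
c\,\mathbb E_{q_k}\big[|v|^2\mathbf 1_{|v|>n}\big]\le\mathrm{KL}(q_k\|q)+\log\mathbb E_q\exp\big(c|v|^2\mathbf 1_{|v|>n}\big).
$$
The right side tends to zero as $k\to\infty$ and then $n\to\infty$. This proves (16).

**Step (ii).** Fix $\phi,\Omega,r$ and $U$ as in Lemma 5. Choose smooth cutoffs $\chi,\eta$ with values in $[0,1]$. Let $\chi$ have compact support and equal one on $U$. Let $\eta$ equal one on $[0,\frac12]$ and zero on $[\frac34,\infty)$.

Then $u_k=\chi\,\eta(\psi_k)$ tends to zero in $H^1(\mathbb R^K)$. Let $W_k$ be given by Lemma 5, and set
$$
Y_k=W_k/q,\qquad w_k=W_k/q_k\in V_{q_k},\qquad w=W^r/q.
$$
The fields $Y_k$ are uniformly bounded and converge to $w$ in $H^1(q)$. Both $Y_k$ and $DY_k$ vanish almost everywhere on $\{\psi_k\le\frac12\}$. Since $w_k=\psi_k^{-2}Y_k$,
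$$
\|Dw_k\|_{q_k}\le2\|DY_k\|_q+8\|Y_k\|_\infty\|\nabla\psi_k\|_q\le C.
$$
Moreover, $\psi_kw_k=Y_k/\psi_k$ is uniformly bounded and converges in measure to $w$. It therefore converges in $L^2(q)$.

By Lemma 2, the fields $X_k=\psi_kL_{q_k}^sw_k$ satisfy
$$
\sup_k\|X_k\|_q<\infty,\qquad\langle\psi_kv_k,X_k\rangle_q=0. \tag{17}
$$

**Step (iii).** We show that $X_k\to L_q^sw$ weakly in $L^2(q)$. Multiplication by $\psi_k$ is unitary from $L^2(q_k)$ to $L^2(q)$. So $A_k=\psi_kL_{q_k}\psi_k^{-1}$ is nonnegative and self-adjoint on $L^2(q)$, and $X_k=A_k^s(\psi_kw_k)$.

For $g\in C_c^\infty$, we have $\psi_kg\to g$ and
$$
A_k(\psi_kg)=\psi_kL_qg-2\nabla\psi_k\cdot\nabla g\to L_qg.
$$
Since $\|(1+A_k)^{-1}\|\le1$, it follows that $(1+A_k)^{-1}(1+L_q)g\to g$. As $C_c^\infty$ is a core, the resolvents converge strongly. By Stone–Weierstrass, $h(A_k)\to h(L_q)$ strongly for every $h\in C_c(0,\infty)$.

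Apply this to $h$ and to $\lambda^sh(\lambda)$. For any $g\in L^2(q)$, the bound in (17) gives
$$
\langle X_k,h(L_q)g\rangle_q=\langle\psi_kw_k,A_k^sh(A_k)g\rangle_q+o(1)\to\langle L_q^sw,h(L_q)g\rangle_q.
$$
For a constant vector $e$, we have $\langle X_k,\psi_ke\rangle_q=0$. Hence $\langle X_k,e\rangle_q\to0=\langle L_q^sw,e\rangle_q$. The constants and the fields $h(L_q)g$ span a dense subspace, which proves weak convergence.

**Step (iv).** By (16), (17) and Step (iii), $\langle v,L_q^s(W^r/q)\rangle_q=0$. Let $r\to0$. The bound in Lemma 2 shows that $L_q^s(W^r/q)\to L_q^s(\Omega\nabla\phi/q)$ in $L^2(q)$. This proves (4). ∎

## D The Ornstein–Uhlenbeck spiral

*Proof of Theorem 3.* We identify the posterior, bound the velocity error, combine it with the score error, and construct a matching law.

**Step (i).** Each likelihood is proportional to $\exp(-|x-z_n|^2/(2\sigma^2))$ for some $z_n$. In the rotating coordinates $e^{-\omega tJ}x$, the model is therefore a pair of independent scalar Ornstein–Uhlenbeck models with the same noise levels. Their common posterior variance $a_t$ is positive and Lipschitz. It depends on neither $\omega$ nor the observed values. In the original coordinates,
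$$
q_t^\star=\mathcal N(m_t,a_tI),\qquad v_t^\star=\dot m_t+\Big(\frac{\dot a_t}{2a_t}I+\omega J\Big)(x-m_t).
$$

**Step (ii).** Let $\mathbb Q\in\mathcal Q_s$ with $-1/2\le s\le0$. Fix a time at which $q$ is smooth and positive, $\nabla\log q\in L^2(q)$, and $v$ is in the gauge. Integration by parts shows that the identity field $x$ lies in the domain of $L_q$, with $L_qx=-\nabla\log q$.

Let $\mu$ be the spectral measure of $x$ for $L_q$. Since $\int\lambda\,d\mu=\|Dx\|_q^2=2$, we may define a random variable $\Lambda$ with law $\frac12\lambda\,\mu(d\lambda)$. Write $\bar\lambda=\mathbb E\Lambda=\frac12\|\nabla\log q\|_q^2$.

The field $JL_qx=-J\nabla q/q$ belongs to $V_q$ and to the domain of $L_q^s$. By (5),
$$
\langle v,JL_q^{1+s}x\rangle_q=0.
$$
The field $JL_q^{1+s}x$ is orthogonal to constants. It is also orthogonal to $x$, because the matrix $\langle x_i,L_q^{1+s}x_j\rangle_q$ is symmetric. Therefore
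$$
\langle v^\star,JL_q^{1+s}x\rangle_q=2\omega\,\mathbb E\Lambda^s,\qquad\|JL_q^{1+s}x\|_q^2=2\,\mathbb E\Lambda^{1+2s}.
$$
Cauchy–Schwarz gives
$$
\|v-v^\star\|_q^2\ge2\omega^2\frac{(\mathbb E\Lambda^s)^2}{\mathbb E\Lambda^{1+2s}}. \tag{18}
$$
In our range of $s$, the function $\lambda^s$ is convex and $\lambda^{1+2s}$ is concave. By Jensen's inequality, the right side of (18) is at least $2\omega^2/\bar\lambda$.

If $q$ is Gaussian, (18) holds for every $s\in[-1/2,1]$. In that case $\Lambda$ is uniform on the eigenvalues $\lambda_1,\lambda_2$ of the precision matrix, and
$$
\lambda_1^{1+2s}+\lambda_2^{1+2s}\le2\bar\lambda\,(\lambda_1^s+\lambda_2^s)^2.
$$
The right side of (18) is then at least $2(\omega/2)^2/\bar\lambda$.

**Step (iii).** We have $\|x-m\|_q^2\ge2\,\mathbb E\Lambda^{-1}\ge2/\bar\lambda$ and $\langle\nabla\log q,x-m\rangle_q=-2$. Thus
$$
\|\nabla\log(q/q^\star)\|_q^2\ge2\bar\lambda-\frac4a+\frac2{a^2\bar\lambda}.
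$$
For $s\le0$, the integrand in Lemma 1 is consequently at least
$$
\frac{\bar\lambda}4+\frac{\omega^2+1/(4a^2)}{\bar\lambda}-\frac1{2a}\ \ge\ \sqrt{\omega^2+\frac1{4a^2}}-\frac1{2a}.
$$
Integrating in time gives the lower bound in part 1. The same calculation with $\omega/2$ proves part 3. Without observations, $a_t=1/(2\alpha)$, which gives the lower bound in part 2.

**Step (iv).** Let $\varrho=\sqrt{\alpha^2+\omega^2}$, and take $q_t=\mathcal N(m_t,I/(2\varrho))$ and $v_t=\dot m_t$. This velocity is constant in space, so it is in every $s$-gauge. With $\beta_t=(1-\dot a_t)/(2a_t)$, (F2) gives
$$
\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)=\frac1{2\varrho a_0}-1+\log(2\varrho a_0)+\int_0^T\frac{(\varrho-\beta_t)^2+\omega^2}{2\varrho}\,dt.
$$
The function $\beta_t$ is bounded and independent of $\omega$, so this equals $|\omega|T+\log|\omega|+O(1)$. Without observations, $\beta_t=\alpha$ and the expression is
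$$
(\varrho-\alpha)T+\log(\varrho/\alpha)+\alpha/\varrho-1.
$$
Since $\alpha\le\varrho$, both upper bounds follow. ∎
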